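\documentclass[10pt,a4paper]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\bd}{\partial\mathbb{H}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Ree}{\operatorname{Re}}
\newcommand{\Imm}{\operatorname{Im}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\eps}{\varepsilon}
\newcommand{\A}{\mathcal{A}}
\newcommand{\RA}{\mathcal{R}}

\title{\bfseries On A Priori Controller Order Bounds for\\Robust Stabilization of Interval Plants}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
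Can a fixed fraction of the optimal stability margin of a scalar interval plant be attained by a linear controller whose order is bounded in terms of the plant order $n$ alone? We show that the answer depends on where the uncertainty lies. If both the numerator and the denominator are uncertain, no such bound exists for any $n\ge4$ and any fraction. If either of them is known exactly, every stabilizable box, shrunk about its center by the factor $1-\eps$, is stabilized by a controller of order at most $Cn\log^2(2n/\eps)$. The constant $C$ is absolute, and no genericity or conditioning assumption is made. For every $n\ge2$ this bound is optimal, up to an absolute factor, as $\eps\to0$. The proof shows that the extremal multiplier of an associated strictly positive real (SPR) synthesis problem is, apart from one trivial case, the square root of a rational function of degree $O(n)$.
\end{abstract}

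\section{Introduction}

Kharitonov's theorem~\cite{Kh} makes robust stability of an interval polynomial a finite test. Synthesis is harder, because the degree of the object to be designed is not known in advance. For a Hurwitz interval family, Anderson et al.~\cite{And} showed that some rational filter makes every member strictly positive real (SPR). Xu et al.~\cite{Xu1} recently proved that a numerator of the same degree as the family need not exist, although one does exist when the interior intervals are wide. They subsequently found the exact orders at which failure begins~\cite{Xu2}.

The same question of degree arises in feedback design. Rantzer and Megretski~\cite{RM} showed that robust stabilization of a convex family of plants $b/a$ is an SPR problem with two unknowns: find stable $X,Y$ that make $Xa+Yb$, suitably normalized, SPR for every member. This problem is convex but infinite-dimensional. Ghulchak and Rantzer~\cite{GR} supplied a dual problem, which bounds the error of a truncation once it has been computed. These results do not say beforehand what controller order is needed.

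A priori bounds are known in neighboring problems. The plant order suffices in $H^\infty$ synthesis~\cite{DGKF}, and an uncertain gain can be handled by conformal mapping and Nevanlinna--Pick interpolation~\cite{KT}. SPR filters for stable ellipsoids have degree below twice that of the family~\cite{BTV}. Stable stabilizing controllers, by contrast, obey no bound in the plant order~\cite{SS}. With several real parameters the usual course has been to restrict the controller in advance~\cite{BHKT,Bi}. We know of no earlier bound on the margin lost by restricting the order that holds uniformly in the coefficients of an interval plant.

We obtain three results.
\begin{enumerate}
\item[(1)] \emph{No bound under two-sided uncertainty (Theorem~\ref{thm:neg}).} For all $n\ge4$, $N$ and $\eps$, there is a plant of order $n$ for which some controller tolerates relative errors $1-\eps$ in all coefficients, while no controller of order $N$ tolerates relative errors $\eps$.
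\item[(2)] \emph{A nearly linear bound under one-sided uncertainty (Theorem~\ref{thm:pos}).} If the numerator or the denominator is known exactly, order $O(n\log^2(2n/\eps))$ attains the fraction $1-\eps$ of any attainable margin, whatever the coefficients.
\item[(3)] \emph{Sharpness (Theorem~\ref{thm:sharp}).} For each $n\ge2$, some one-sided plant needs an order proportional to $n\log^2(1/\eps)$ as $\eps\to0$.
\end{enumerate}

Section~\ref{sec:problem} states the theorems, and Sections~\ref{sec:neg}--\ref{sec:sharp} prove them in turn. Section~\ref{sec:concl} lists what remains open. Appendix~\ref{app} treats interpolation conditions on the imaginary axis.

\section{Problem Formulation and Main Results}\label{sec:problem}

An \emph{interval plant} of order $n\ge1$ is given by real polynomials $c,d$ of degree at most $n$ and weights $\alpha_j,\beta_j\ge0$. Its members at \emph{radius} $r>0$ are the plants $b/a$ with
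\begin{equation}\label{eq:box}
a(s)=\sum_{j=0}^n a_js^j,\quad b(s)=\sum_{j=0}^n b_js^j,\qquad |a_j-c_j|\le r\alpha_j,\quad |b_j-d_j|\le r\beta_j .
\end{equation}
The plant is \emph{one-sided} if all $\alpha_j$ vanish or all $\beta_j$ vanish.

A \emph{controller of order $N$} is a pair $(p,q)$ of real polynomials of degree at most $N$. It \emph{stabilizes radius $r$} if $ap+bq$ is Hurwitz of exact degree $n+N$ for all $(a,b)$ in~\eqref{eq:box}. The degree condition expresses well-posedness. Stabilization is an open condition, so $q/p$ can always be taken proper. Multiplying $p$ and $q$ by $1+s$ raises the order by one. The \emph{optimal margin} $r_*$ is the supremum of the radii stabilized by controllers of arbitrary order.

\begin{theorem}[No bound under two-sided uncertainty]\label{thm:neg}
Let $n\ge4$, $N\ge0$ and $0<\eps<1/2$. There is a strictly proper interval plant of order $n$, with weights $\alpha_j=|c_j|$ and $\beta_j=|d_j|$, such that a controller of order $N+n+1$ stabilizes radius $1-\eps$, but no controller of order at most $N$ stabilizes radius $\eps$.
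\end{theorem}

\begin{theorem}[A priori bound under one-sided uncertainty]\label{thm:pos}
There is an absolute constant $C$ with the following property. Let $n\ge1$ and $0<\eps<1$. If some controller stabilizes radius $r$ of a one-sided interval plant of order $n$, then radius $(1-\eps)r$ is stabilized by a controller of order at most
\[
Cn\log^2(2n/\eps).
\]
\end{theorem}

\begin{theorem}[Sharpness]\label{thm:sharp}
There is an absolute constant $C'>0$ such that, for every $n\ge2$, some one-sided interval plant of order $n$ with $0<r_*<\infty$ has the following property. For all sufficiently small $\eps$, every controller that stabilizes radius $(1-\eps)r_*$ has order at least $C'n\log^2(1/\eps)$.
\end{theorem}

\begin{remark}[The two regimes]
Theorem~\ref{thm:pos} allows arbitrarily light damping, near cancellations, imaginary poles and zeros, and dynamics spread over any number of decades. In Theorem~\ref{thm:neg}, a lightly damped pole of uncertain frequency lies in a band where the numerator can have any phase. The controller must then be nearly zero on the whole band. Wide intervals do not help here as they do in~\cite{Xu1}: at radius $1-\eps$, every nonzero coefficient varies by the factor $(2-\eps)/\eps$.
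\end{remark}

\section{Counterexamples for Orders $n\ge4$}\label{sec:neg}

Put $m=N+n+1$. For small $\mu>0$ let $\eta=\mu^m$ and
\begin{equation}\label{eq:example}
c(s)=-\mu^2+s^2+\eta s^3+s^4+\sum_{j=5}^n\gamma_js^j,\qquad d(s)=1+s+s^2+s^3,
\end{equation}
where $0<\gamma_j\le\eta$. The members at radius $r$ have $a_j=x_jc_j$ and $b_j=y_jd_j$ with $x_j,y_j\in[1-r,1+r]$.

\begin{lemma}[A stabilizing controller]\label{lem:stab}
For every sufficiently small $\mu$, the $\gamma_j$ can be chosen so that a controller of order $m$ stabilizes radius $1-\eps$.
\end{lemma}

\begin{proof}
All limits below are uniform for $x_j,y_j\in[\eps,2]$. Put $\kappa=3/\eps$ and
\[
P(z)=(x_2z^2-x_0)(1+\theta z)^m+\kappa y_0(1+z).
\]
As $\theta\downarrow0$, two roots of $P$ tend to those of the Hurwitz quadratic $x_2z^2+\kappa y_0z+\kappa y_0-x_0$. The other $m$ satisfy $\theta z\to-1$. Fix $\theta>0$ so that every $P$ is Hurwitz, and take
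\[
p(s)=(1+\theta s/\mu)^m,\qquad q(s)=\kappa\mu^2(1+s/\mu).
\]

First omit the terms $\gamma_js^j$. Then $\chi=ap+bq$ has degree $m+4$, and $\mu^{-2}\chi(\mu z)\to P(z)$ as $\mu\downarrow0$. This gives $m+2$ stable roots of size $O(\mu)$. The even part of $a$ has simple imaginary roots $\pm\ii\omega_\mu$ with $\omega_\mu^2\to x_2/x_4$. Near them $q/p=O(\mu^{m+1})=o(\eta)$. By the implicit function theorem, the last two roots of $\chi$ are
\[
\pm\ii\omega_\mu-\eta\,\frac{x_3}{2x_4}+o(\eta),
\]
and these are stable too.

Now restore $\gamma_5,\ldots,\gamma_n$ one at a time. Each raises the degree of $\chi$ by one, with a positive leading coefficient. If $\gamma_j$ is small enough, the old roots stay stable and the new one is large and negative.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:neg}]
By Lemma~\ref{lem:stab}, it remains to exclude order $N$ for small $\mu$. Suppose that $(p,q)$ has order $N$ and stabilizes radius $\eps$. Implied constants depend only on $n,N,\eps$, and $\|\cdot\|$ is the $\ell^1$ norm of the coefficients.

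Let $|\omega^2-1|\le\eps/4$. As $y_0,y_1$ vary, $b(\ii\omega)$ covers the disc $|z|\le\eps/2$. Choosing $x_2=\omega^2-\mu^2/\omega^2$ and all other $x_j=1$ gives $a(\ii\omega)=O(\eta)$. Since $ap+bq$ never vanishes at $\ii\omega$, we obtain $|q(\ii\omega)|\le O(\eta)|p(\ii\omega)|$ on a fixed interval. Equivalence of norms gives $\|q\|\le O(\eta)\|p\|$.

Normalize $\|p\|=1$. Then $\chi=cp+dq$ has norm bounded away from zero. The polynomial $c$ has a root $s_0\in[\mu/2,\mu]$. The coefficients of the Hurwitz polynomial $\chi$ have one sign, so
\[
(\mu/2)^{n+N}\|\chi\|\le|\chi(s_0)|=|d(s_0)q(s_0)|=O(\mu^{n+N+1}).
\]
This is false for small $\mu$.
\end{proof}

\section{All-Order Synthesis Under One-Sided Uncertainty}\label{sec:pos}

The problem is symmetric in $(a,p)$ and $(b,q)$, so assume that $b=d$ is fixed. If $b=0$, order zero suffices, so let $b\ne0$. A controller keeps stabilizing when the weights $\alpha_j$ are increased slightly. We may therefore assume that all $\alpha_j>0$.

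We first show that an extremal solution runs along the boundary of the Kharitonov rectangle and turns $O(n)$ corners. We then approximate its supporting lines by a rational family of lines. The main difficulty is that the corner frequencies may cluster at arbitrarily many scales. Once the lines are rational, classical interpolation produces the controller.

\subsection{Reduction to an SPR Inequality}

Let $\HH=\{\Ree s>0\}$ and $\bd=\ii\R\cup\{\infty\}$. A function is \emph{real} if $F(\bar s)=\overline{F(s)}$. Let $\A$ be the algebra of real functions holomorphic in $\HH$ and continuous on $\HH\cup\bd$, and let $\RA$ consist of its rational members. Write $\hat g=g/(1+s)^n$. Let $B\in\RA$ be the Blaschke product formed from the zeros of $b$ in $\HH$. Put
\[
u(s)=\sum_k\alpha_{2k}(-s^2)^k,\qquad v(s)=s\sum_k\alpha_{2k+1}(-s^2)^k,\qquad \Delta=\{xu+yv:\ x,y\in[-1,1]\}.
\]
The polynomials in $c+r\Delta$ belong to the box~\eqref{eq:box}. At each $\zeta\in\bd$, the values of $\hat a-\hat c$ over the whole box fill exactly $r\hat\Delta(\zeta)$. For $\omega>0$, the set $\Delta(\ii\omega)$ is a rectangle whose vertices, in counterclockwise order, are the values of
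\[
w_0=u+v,\quad w_1=-u+v,\quad w_2=-u-v,\quad w_3=u-v.
\]
\emph{Side $j$} joins $w_j$ to $w_{j+1}$, with indices modulo $4$.

We use Hardy space theory as in~\cite{Ga}, transferred from the disc, with the harmonic measure $\mathfrak m$ at $s=1$ on $\bd$. We also use three standard properties of a holomorphic $F$ with $\Ree F>0$ in $\HH$. They follow from the Schwarz lemma and the Herglotz representations of $F$ and $\log F$~\cite{Do}.
\begin{itemize}
\item[(P1)] If $F(1)=1$, then $|F(s)|^{\pm1}\le|1+s|^2/\Ree s$.
\item[(P2)] If $F$ extends continuously with $F(\ii\omega)=\ii y(\omega)$, where $y$ is real and nonzero on $(\omega',\omega'')$, then
$0\le y'/|y|\le(\omega-\omega')^{-1}+(\omega''-\omega)^{-1}$ there.
\item[(P3)] If $F$ extends continuously with imaginary values to a punctured interval of the axis, it is meromorphic at the puncture, and a zero or pole there is simple.
\end{itemize}

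Call $T\in\RA$ \emph{$r$-admissible} if $1+r\hat\delta T$ has no zero on $\bd$ for any $\delta\in\Delta$.

\begin{lemma}[Closed-loop functions]\label{lem:T}
If $(p,q)$ stabilizes radius $r$, then $T=(1+s)^np/(cp+bq)$ is $r$-admissible and $1-\hat cT\in\hat b\RA$. Conversely, any $T$ with these two properties yields a controller of order at most $\deg T+n$ that stabilizes radius $r$.
\end{lemma}

\begin{proof}
The first assertion is immediate. For the second, $T$ and $T_1=(1-\hat cT)/\hat b$ have a common Hurwitz denominator $e$ of degree at most $\deg T+n$. With $p=eT$ and $q=eT_1$,
\[
ap+bq=(1+s)^ne\,\bigl(1+(\hat a-\hat c)T\bigr).
\]
This has constant degree and no imaginary root throughout the box. It is Hurwitz at $a=c$, hence everywhere.
\end{proof}

Zeros of $\hat b$ on $\bd$ can be dealt with at the end. The following lemma is proved in Appendix~\ref{app}.

\begin{lemma}[Boundary zeros]\label{lem:bdry}
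Suppose that some controller stabilizes radius $r$, and that $T$ is $r$-admissible with $1-\hat cT\in B\RA$. Then a controller of order at most $\deg T+4n$ stabilizes radius $r$.
\end{lemma}

If $B$ is constant, $T=0$ now proves Theorem~\ref{thm:pos}. Assume henceforth that $B$ is not constant. Call $r$ \emph{feasible} if there are $X,Y\in\A$ with
\begin{equation}\label{eq:spr}
\Ree\bigl(X(\hat c+r\hat\delta)+YB\bigr)>0\quad\text{on }\bd\qquad(\delta\in\Delta).
\end{equation}

\begin{lemma}[SPR certificate; cf.~\cite{And,RM}]\label{lem:spr}
If $T$ is $r$-admissible and $1-\hat cT\in B\RA$, then \eqref{eq:spr} holds with $X=MT$ and $Y=M(1-\hat cT)/B$ for some $M\in\A$ with $M(1)=1$.
\end{lemma}

\begin{proof}
The compact convex set $1+rT(\zeta)\hat\Delta(\zeta)$ contains $1$ but not $0$. Its arguments form an interval of length less than $\pi$ containing $0$. The midpoint $\vartheta(\zeta)$ is continuous and changes sign under conjugation. Choose $g\in\A$ with $\Imm g$ uniformly close to $-\vartheta$, and put $M=e^{g-g(1)}$.
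\end{proof}

Thus every stabilizable radius is feasible. Large radii are not: once the box contains $a=0$, \eqref{eq:spr} gives $\Ree(YB)>0$, although $B$ has a zero in $\HH$. Feasibility is an open condition, so the feasible radii form a bounded open interval. \emph{We rescale the weights so that this interval is $(0,1)$.}

\subsection{The Extremal Solution and Its Algebraic Multiplier}

The next proposition uses convex duality of the kind introduced for this problem in~\cite{GR}.

\begin{proposition}[Extremal solution]\label{prop:ext}
There are real holomorphic functions $M$ and $G\not\equiv0$ in $\HH$, with $M(1)=1$, such that:
\begin{enumerate}
\item[(i)] $\Ree(M-\delta G)\ge0$ in $\HH$ for every $\delta\in\Delta$;
\item[(ii)] $f=M/G$ has no zeros and at most $n$ poles in $\HH$, and $f-c$ vanishes at the zeros of $B$ with multiplicity;
\item[(iii)] $\hat f$ is bounded outside a compact subset of $\HH$, and $f(\ii\omega)\in\Delta(\ii\omega)$ for almost every $\omega$.
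\end{enumerate}
\end{proposition}

\begin{proof}
\emph{Step 1: The dual solution.}
Since $r=1$ is infeasible, the Hahn--Banach theorem gives a probability measure on $\Delta\times\bd$ that annihilates $\Ree(X(\hat c-\hat\delta)+YB)$ for all $X,Y\in\A$. Symmetrize it under $\zeta\mapsto\bar\zeta$. We may then drop the real part and allow $X,Y\in\A+\ii\A$.

Let $\nu$ be its marginal on $\bd$, and let $\varphi(\zeta)\in\hat\Delta(\zeta)$ be the conditional mean of $\hat\delta(\zeta)$. Both $B\nu$ and $(\hat c-\varphi)\nu$ annihilate $\A+\ii\A$. By the F.\ and M.\ Riesz theorem, $\nu=\lambda\mathfrak m$, and
\[
\Psi=\lambda B,\qquad \Phi=\lambda(\hat c-\varphi)
\]
belong to $H^1$ and vanish at $s=1$. As $\lambda=\Psi/B$ is real on $\bd$, reflection shows that it is rational, of degree at most $2n$, and bounded on $\bd$. It has at most $n$ zeros in $\HH$.

Hence $\varphi=\hat c-\Phi/\lambda$ extends meromorphically to $\HH$. Its product with the Blaschke product of those zeros lies in the Smirnov class and has bounded boundary values, so it is bounded. Thus $f=(1+s)^n\varphi$ satisfies (iii) and has at most $n$ poles.

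\emph{Step 2: The primal limit.}
Let $X,Y$ satisfy \eqref{eq:spr} for some $r<1$. Put $M=X\hat c+YB$ and $G=X/(1+s)^n$, and normalize $M(1)=1$. On $\bd$ we have $\Ree(M-rGf)\ge0$. Therefore
\begin{equation}\label{eq:gap}
h=X\Phi+Y\Psi=\lambda(M-Gf)\in H^1,\qquad h(1)=0,\qquad \Ree h\ge-\|\lambda\|_\infty(r^{-1}-1)\Ree M .
\end{equation}
The inequality holds on $\bd$, and hence in $\HH$.

The functions $M\pm ruG$ have positive real part and are locally bounded by (P1), uniformly in $r$. By the maximum principle, $G$ and $Y$ are locally bounded as $r\uparrow1$. Pass to a locally uniform limit along a subsequence. It satisfies (i), and $M-cG=YB$. The limit of $h$ has $\Ree h\ge0$ and $h(1)=0$, so it vanishes. Thus $M=Gf$. Finally $\Ree M>0$, so $f$ has no zeros, and $G\ne0$ at the zeros of $B$. This gives (ii).
\end{proof}

Write $f(\ii\omega)=U(\omega)u(\ii\omega)+V(\omega)v(\ii\omega)$, with $U,V$ real and even. If $f$ is one of the four polynomials $w_j$, then $U,V$ are constants $\pm1$. We call this the \emph{trivial case}, and exclude it until Lemma~\ref{lem:sign}. The functions $F_j=M-w_jG=G(f-w_j)$ then have strictly positive real part.

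\begin{proposition}[Structure]\label{prop:struct}
The function $f$ extends continuously to $\ii\R\setminus\{0\}$, and there are finitely many \emph{corner frequencies} $\omega_k>0$ with the following properties.
\begin{enumerate}
\item[(i)] On each complementary interval of $(0,\infty)$ there is a $j$ such that $f=(1-\tau)w_j+\tau w_{j+1}$ with $0<\tau(\omega)<1$. On that interval,
\begin{equation}\label{eq:side}
F_j=\ii\Lambda\tau,\qquad F_{j+1}=-\ii\Lambda(1-\tau),\qquad\text{where }\Lambda=|w_{j+1}-w_j|\,|G|.
\end{equation}
\item[(ii)] At $\omega_k$, $f$ passes from some side $j-1$ to side $j$, and $|f-w_j|\asymp|\omega-\omega_k|^{3/2}$.
\item[(iii)] $Q=G^{-2}$ is an even real rational function of degree at most $6n+4$. Its zeros in $\C\setminus\{0\}$ are the points $\pm\ii\omega_k$, and they are simple. Its poles in $\C\setminus\{0\}$ have even order and lie off the imaginary axis.
\item[(iv)] $U\to\pm1$ as $\omega\to0$. As $\omega\to\infty$, $U\to\pm1$ if $n$ is even, and $V\to\pm1$ if $n$ is odd.
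\end{enumerate}
\end{proposition}

\begin{proof}
\emph{Step 1: Continuity.}
Work near $\ii\omega_0$ with $\omega_0>0$, where $\Delta(s)$ is a nondegenerate parallelogram. By Proposition~\ref{prop:ext}(i), $f(s)$ is not interior to $\Delta(s)$. By Proposition~\ref{prop:ext}(iii) and the Poisson formula, the cluster values of $f$ at $\ii\omega$ lie in the convex set $\Delta(\ii\omega)$. So they lie on its boundary.

Let $W(s)=\wp(f(s)-w_0(s))$, where the Weierstrass function has periods $4u(s)$ and $4v(s)$. Since $f\ne w_0$, this is meromorphic in a half-disc. On the axis, $\Delta(\ii\omega)-w_0(\ii\omega)$ is a half-period rectangle, and $\wp$ is real or infinite on its boundary. Thus $|(W-\ii)/(W+\ii)|\to1$ at the axis, and $W$ extends across it by reflection. The cluster set of $f$ at $\ii\omega$ is connected and lies in a translate of a fiber of $\wp$. It is therefore a single point.

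\emph{Step 2: Sides.}
Suppose that $f(\ii\omega_0)$ is interior to side $j$. The inequalities $\Ree G(f-\delta)\ge0$ force $G/|G|$ to tend to the conjugate of the outward normal at all nearby points of the axis. This normal is constant. Hence $\log G$ extends by reflection, $G^2$ is real on the axis, and $(w_{j+1}-w_j)G=\ii\Lambda$. This gives~\eqref{eq:side}.

\emph{Step 3: Corners.}
Suppose that $f(\ii\omega_0)=w_j(\ii\omega_0)$, and put $z=s-\ii\omega_0$. The function $(f-w_j)^2$ is real on the axis nearby, so it extends analytically. Thus $f-w_j$ is $z^{m/2}$ times a nonvanishing analytic function, for an integer $m\ge1$. In particular such points are isolated.

Along a small semicircle in $\HH$, the argument of $f-w_j$ increases by $m\pi/2+o(1)$. It starts and ends in the direction of a side, and it avoids the interior right angle up to $o(1)$. This forces $m=3$, starting on side $j-1$ and ending on side $j$.

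By \eqref{eq:side} and (P2), $F_j/\ii$ is negative and increasing just below $\omega_0$, and positive and increasing just above it. By (P3), $F_j$ has a simple zero at $\ii\omega_0$. So $Q=(f-w_j)^2/F_j^2$ is analytic there, with a simple zero.

\emph{Step 4: Rationality.}
By reflection, $Q=f^2/M^2$ is meromorphic and even on $\C\setminus\{0\}$. Its zeros and poles there are as stated, with at most $4n$ poles. Near $0$ and $\infty$, (P1) gives
\[
|Q(s)|=O\bigl((1+|s|)^{2n+4}/(\Ree s)^2\bigr).
\]
Average the subharmonic function $|Q|^{1/4}$ over the disc of radius $|s|/2$ about $s$. This yields $Q=O(|s|^{-2})$ at $0$ and $Q=O(|s|^{2n+2})$ at $\infty$. Hence (iii) holds, and the corners are finite in number.

\emph{Step 5: Endpoints.}
For small $\omega>0$, $f$ stays on one side. If $U=\pm1$ there, we are done. Otherwise $V=\pm1$. Then $(f\mp v)/u$ is bounded near $0$ and equals the real function $U$ on the axis, so it is analytic at $0$. On the positive real axis Proposition~\ref{prop:ext}(i) gives $|f|\ge|u|$. Since $v(0)=0$, it follows that $|U(0)|=1$. The same argument applies at $\infty$, with whichever of $u,v$ has degree $n$ in the role of $u$.
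\end{proof}

\subsection{Behavior Between Separated Scales}

Fix $0<\eps<1/4$. From now until the end of Section~\ref{sec:pos}, the constants in all degree bounds are absolute. Let $S\subset\C$ consist of $0$ and the zeros and poles of $\omega\mapsto Q(\ii\omega)$. Counted with multiplicity, it has at most $D=12n+9$ points. Put
\[
L_0=100D,\qquad L=L_0(2/\eps)^4 .
\]
Let $E$ be either $U+V$ or $U-V$. It vanishes at two opposite vertices, and on each side it equals $\pm2\tau$ or $\pm2(1-\tau)$. So it changes sign at every second corner. Let $Z\subset S$ be the symmetric set of its sign changes on $\R\setminus\{0\}$.

The next lemma says that $E$ cannot change sign abruptly, even across a tight cluster of corners. It is the source of the uniformity in Theorem~\ref{thm:pos}.

\begin{lemma}[Separated scales]\label{lem:neck}
Let $\xi\in Z$ and $0\le R_1<R_2/L^2$. Suppose that the annulus $R_1<|\omega-\xi|<R_2$ in $\C$ misses $S$, and that the disc $|\omega-\xi|\le R_1$ contains an odd number of points of $Z$. Then $|E|\le\eps$ on at least one of the two intervals $\xi\pm(LR_1,R_2/L)$.
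\end{lemma}

\begin{proof}
We may take $\xi>0$. If $R_1\ge\xi$, the negative of each point of the disc lies within $3R_1<R_2$ of $\xi$. The points of $Z$ in the disc would then come in pairs. Hence $R_1<\xi$, and $R_2\le\xi$ because $0\in S$.

Let $\kappa$ be the number of zeros minus the number of poles of $Q(\ii\omega)$ in the disc. The poles have even order and occur in conjugate pairs. So $\kappa$ is congruent modulo $4$ to the number of corners in the disc. If $f$ is on side $j$ on the left interval of the annulus, it is therefore on side $j+\kappa$ on the right one. The signs of $E$ on these intervals differ, so $\kappa\not\equiv0\pmod4$.

Let $L_0R_1\le y\le R_2/L_0$ with $y>0$. The polynomials $|u(\ii\omega)|$ and $|v(\ii\omega)|$ have nonnegative coefficients, so their logarithmic derivatives lie in $[0,n/\omega]$. Factoring $Q$ gives
\begin{equation}\label{eq:slope}
\Bigl|\,y\frac{d}{dy}\log\Lambda(\xi\pm y)+\frac\kappa2\Bigr|\le\frac{D/2+n}{L_0-1}\le\frac18 .
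\end{equation}
On the other hand, (P2) applies to both terms of $\Lambda=\Lambda\tau+\Lambda(1-\tau)$ and gives
\[
\Bigl|\,y\frac{d}{dy}\log\Lambda(\xi\pm y)\Bigr|\le\frac{y}{y-R_1}+\frac{y}{R_2-y}\le\frac98 .
\]
Thus $\kappa\in\{\pm1,\pm2\}$. By (P2) also, $\Lambda\tau$ increases and $\Lambda(1-\tau)$ decreases with $\omega$.

Now let $LR_1<y<R_2/L$. If $\kappa>0$, then \eqref{eq:slope} gives
\[
\tau(\xi+y)\le\frac{\Lambda(\xi+R_2/L_0)}{\Lambda(\xi+y)}\le(L_0/L)^{1/4}=\frac\eps2,
\]
and likewise $1-\tau(\xi-y)\le\eps/2$. So $f$ is near $w_{j+1}$ on the left and near $w_{j+\kappa}$ on the right. If $\kappa<0$, then $R_1>0$. Comparison with $y=L_0R_1$ gives $\tau(\xi-y)\le\eps/2$ and $1-\tau(\xi+y)\le\eps/2$. So $f$ is near $w_j$ on the left and near $w_{j+\kappa+1}$ on the right.

If $|\kappa|=2$, the two vertices are adjacent, and $E$ vanishes at one of them. If $|\kappa|=1$, both are the common vertex of the two sides, and $E$ vanishes there because its signs on these sides differ. In either case $|E|\le\eps$ on the corresponding interval.
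\end{proof}

\subsection{Rational Supporting Lines}

\begin{lemma}[Sign approximation]\label{lem:sign}
There is an even real rational function $\sigma(\omega)$ of degree $O(n\log^2(n/\eps))$ with $|\sigma|\le1$ on $\R$ and $|\sigma-\sgn E|\le\eps$ wherever $|E|>\eps$.
\end{lemma}

\begin{proof}
In the trivial case, or if $Z$ is empty, a constant will do. Otherwise let $\mathcal W=\{\omega\ne0:|E(\omega)|\le\eps\}$. Call $x+\ii h$, with $h>0$, a \emph{site} if $(x-h,x+h)\subset\mathcal W$. Distances between points of the upper half-plane are hyperbolic.

\emph{Step 1: The cost of joining two sites.}
Following Newman~\cite{Ne}, put
\[
\Pi(t)=\prod_{|j|\le J}\Bigl(\frac{2^j-t}{2^j+t}\Bigr)^{2l},\qquad \psi=\frac{1-\Pi}{1+\Pi}.
\]
Then $|\psi|\le1$ on $\R\cup\{\infty\}$, and $|\psi-\sgn|\le2\cdot9^{-l}$ for $2^{-J}\le|t|\le2^J$. Let $x+\ii h$ and $x'+\ii h'$ be sites at distance $\varrho$. Then $|x-x'|\le\min(h,h')\cosh\varrho$. Off $\mathcal W$, the ratio $t=(\omega-x)/(\omega-x')$ therefore satisfies $|t|^{\pm1}\le2e^\varrho$. So
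\begin{equation}\label{eq:pair}
\sgn\bigl((\omega-x)(\omega-x')\bigr)
\end{equation}
is approximated off $\mathcal W$, within $\eps/(2D)$, by a rational function bounded by $1$ on $\R$ and of degree $O((1+\varrho)\log(D/\eps))$.

\emph{Step 2: Clusters.}
Start from the singletons of $S$, and repeatedly merge two clusters at least Euclidean distance. Fewer than $2D$ clusters arise. Let $d_K$ be the distance at which a cluster $K$ is formed, with $d_K=0$ for singletons. For $K\ne S$, let $d'_K=\operatorname{dist}(K,S\setminus K)\ge d_K$ be the distance at which it is merged. Note that $\operatorname{diam}K\le Dd_K$.

Call $K$ \emph{odd} if $|K\cap Z|$ is odd. The set $S$ itself is not odd. For odd $K$ choose $\xi_K\in K\cap Z$, and call $\xi_K+\ii d_K$ its \emph{bottom} and $\xi_K+\ii d'_K$ its \emph{top}. Call an odd cluster \emph{long} if $d'_K>4L^2Dd_K$. Every singleton of $Z$ is long.

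For long $K$, Lemma~\ref{lem:neck} with $R_1=Dd_K$ and $R_2=d'_K$ supplies an interval $I_K\subset\mathcal W$. Above $I_K$ there is a site within distance $O(\log L)$ of the top of $K$. The same holds for the bottom, unless $K$ is a singleton, in which case $\xi_K$ is an endpoint of $I_K$. If an odd cluster is not long, its top and bottom are within $O(\log L)$ of each other.

\emph{Step 3: Pairing the sign changes.}
Each $\xi\in Z$ starts an increasing chain of odd clusters. The chain ends when its last cluster merges with another odd cluster, which ends the chain of some $\xi'\in Z$. This pairs the points of $Z$, and every odd cluster lies in exactly one chain. The top of a cluster is within $O(\log D)$ of the bottom of the next one. The final tops of two paired chains are also within $O(\log D)$.

For a pair $\xi,\xi'$, list the long clusters going up the first chain and then down the second. Join each two consecutive ones through the sites at their facing ends. The distance between these sites is $O(\log L)$ times one plus the number of clusters skipped. For $\omega\notin\mathcal W$, the sign of $\omega-x$ is constant as $x$ ranges over the closure of an interval $I_K$. So the product of the functions \eqref{eq:pair} over these joins equals $\sgn((\omega-\xi)(\omega-\xi'))$ off $\mathcal W$.

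Over all pairs there are fewer than $2D$ joins, of total length $O(D\log L)$. Multiply their approximants from Step~1. Up to a constant sign, the product is within $\eps$ of $\sgn E$ off $\mathcal W$. Its degree is $O(D\log L\,\log(D/\eps))$. Take its even part.
\end{proof}

\begin{proposition}[Supporting lines]\label{prop:theta}
There is a real rational $\Theta(s)$ of degree $O(n\log^2(n/\eps))$ such that $(1+s)^n\Theta$ has no zero or pole on $\bd$, and on $\bd$
\begin{equation}\label{eq:theta}
\Ree(\Theta\delta)\le1\quad(\delta\in\Delta),\qquad \Ree(\Theta f)\ge1-3\eps\quad\text{almost everywhere}.
\end{equation}
\end{proposition}

\begin{proof}
Let $\sigma_\pm$ be given by Lemma~\ref{lem:sign} for $E_\pm=U\pm V$, so that $\sigma_\pm E_\pm\ge|E_\pm|-2\eps$. Put $\pi_1=(\sigma_++\sigma_-)/2$ and $\pi_2=(\sigma_+-\sigma_-)/2$. Then $|\pi_1|+|\pi_2|\le1$ and
\[
\pi_1U+\pi_2V\ge\tfrac12(|E_+|+|E_-|)-2\eps=\max(|U|,|V|)-2\eps=1-2\eps .
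\]
Replace $\pi=(\pi_1,\pi_2)$ by $(1-\theta)\pi+\theta\,(U(0),0)$, where $\theta=\eta/(\eta+\omega^2)$. Then make the analogous replacement at infinity, with $\theta=\eta\omega^2/(1+\eta\omega^2)$. There use the vector $(U(\infty),0)$ for even $n$ and $(0,V(\infty))$ for odd $n$. We still have $|\pi_1|+|\pi_2|\le1$. For small $\eta$, Proposition~\ref{prop:struct}(iv), which also holds in the trivial case, gives $\pi_1U+\pi_2V\ge1-3\eps$.

Regard $\pi_1,\pi_2$ as functions of $s^2=-\omega^2$, and set $\Theta=\pi_1/u+\pi_2/v$. The two replacements ensure that $(1+s)^n\Theta$ is finite at $0$ and $\infty$. Since $v/u$ is imaginary on the axis, $\Ree(\Theta(xu+yv))=\pi_1x+\pi_2y$ for real $x,y$. This proves \eqref{eq:theta}. As $\hat f$ is bounded on $\bd$, the second inequality keeps $(1+s)^n\Theta$ away from zero.
\end{proof}

\subsection{Interpolation and Proof of Theorem~\ref{thm:pos}}

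\begin{proposition}[A rational solution]\label{prop:np}
There is a $(1-4\eps)$-admissible $T\in\RA$ of degree $O(n\log^2(n/\eps))$ with $1-\hat cT\in B\RA$.
\end{proposition}

\begin{proof}
Let $g_0$ be the sum of the principal parts of $\Theta f$ at its poles in $\HH$. The function $k(s)=g_0(s)-g_0(-s)$ is real rational, of degree $O(n+\deg\Theta)$, and imaginary on $\bd$. Hence $g=\Theta f-k$ is bounded and holomorphic in $\HH$, and $\Ree g\ge1-3\eps$. Its range lies in a closed disc, centered on $\R$, that is contained in $\{\Ree z>1-4\eps\}$.

By the Nevanlinna--Pick theorem, a solvable Hermite interpolation problem with $m$ conditions, for holomorphic maps from $\HH$ to a closed disc, has a rational solution of degree at most $m$~\cite{Ga}. Averaging with its conjugate makes the solution real. So there is $g_1\in\RA$, of degree $O(n+\deg\Theta)$ and with values in the same disc, that agrees with $g$ at the zeros of $\Theta$ and $B$ in $\HH$, multiplicities being added. Put
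\[
f_1=(g_1+k)/\Theta .
\]
Then $f_1-f=(g_1-g)/\Theta$ is holomorphic in $\HH$ and vanishes at the zeros of $B$. Thus $f_1$ has the same poles as $f$, and $f_1-c$ vanishes at the zeros of $B$ with multiplicity.

Near $\bd$, both $\Theta f$ and $\Theta f_1$ have positive real part. So $f_1/f$ has winding number zero along curves close to $\bd$. Since $f$ has no zeros in $\HH$, neither has $f_1$. On $\bd$ the function $\hat f_1$ is finite, and \eqref{eq:theta} gives
\[
\Ree\,\Theta\bigl(f_1+(1-4\eps)\delta\bigr)>0\qquad(\delta\in\Delta).
\]
Therefore $T=1/\hat f_1$ belongs to $\RA$ and is $(1-4\eps)$-admissible. Finally, $1-\hat cT=(f_1-c)/f_1\in B\RA$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pos}]
The case of constant $B$ was settled after Lemma~\ref{lem:bdry}. Otherwise the given radius $r$ is feasible, so $r<1$ in our normalization. Apply Proposition~\ref{prop:np} with $\eps/4$ in place of $\eps$. The resulting $T$ is $(1-\eps)$-admissible, hence $(1-\eps)r$-admissible. The given controller stabilizes radius $(1-\eps)r$, so Lemma~\ref{lem:bdry} applies. It gives order at most $\deg T+4n=O(n\log^2(2n/\eps))$.
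\end{proof}

\section{Sharpness of the Order Bound}\label{sec:sharp}

Take the fixed numerator $b(s)=\prod_{j=1}^n(s-j)$, any $c$ of degree $n$ with $c(j)=(-1)^j$ for $1\le j\le n$, and any positive weights $\alpha_j$. As $b$ and $c$ are coprime, small radii are stabilizable. Normalize the weights as in Section~\ref{sec:pos}. Here $B\RA=\hat b\RA$, so Lemmas~\ref{lem:T} and~\ref{lem:spr} and Proposition~\ref{prop:np} give $r_*=1$.

\begin{lemma}[Many corners]\label{lem:many}
For $n\ge2$, there are a vertex $w$ and at least $n/14$ corner frequencies at which $f=w$ and $\lambda$ vanishes to order at most $4$.
\end{lemma}

\begin{proof}
On the positive real axis $f$ is real and has no zeros, and $f(j)=(-1)^j$. So $f$ has at least $n-1$ poles. We are thus not in the trivial case, and $Q$ has at least $4(n-1)$ poles. On the same axis $|uG|,|vG|\le M$. By (P1), $Q$ vanishes to order at most $2$ at $0$ and does not vanish at $\infty$. Hence there are at least $2n-3\ge n/2$ corner frequencies. The function $\lambda$ has at most $n$ zeros on the positive imaginary axis. So it vanishes to order $5$ or more at no more than $n/5$ corners. At least a quarter of the others share a vertex.
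\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Let $(p,q)$ have order $N$ and stabilize radius $1-\eps$. Put $f_1=c+bq/p$ and $\ell=\log(1/\eps)$. Constants in $O(\cdot)$ may depend on the plant, but not on $\eps$ or the controller.

\emph{Step 1: The closed loop is nearly extremal.}
Apply Lemma~\ref{lem:spr} to $T=1/\hat f_1$. For the resulting $M$, formula \eqref{eq:gap} gives $h=\lambda M(1-f/f_1)$ and $\int|\Ree h|\,d\mathfrak m=O(\eps)$. Kolmogorov's inequality~\cite{Ga} states that $\mathfrak m\{|F|>t\}=O(t^{-1}\int|\Ree F|\,d\mathfrak m)$ for $F\in H^1$ with $F(1)$ real. Apply it to $h$ with $t=\eps^{1/2}$ and to $1/M$ with $t=\eps^{-1/4}$. Off a set of measure $O(\eps^{1/4})$, we obtain
\[
\lambda\,|1-f/f_1|\le\eps^{1/4}.
\]
Choose disjoint discs of a small fixed radius $x_0$ about the corners $\omega_k$ of Lemma~\ref{lem:many}. Let $\eps^{1/44}\le|\omega-\omega_k|\le x_0$, with $\omega$ outside the exceptional set. Proposition~\ref{prop:struct}(ii) gives
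\begin{equation}\label{eq:close}
|f_1-f|=O\bigl(\eps^{1/4}|\omega-\omega_k|^{-4}\bigr)=O(\eps^{1/8})\,|f-w| .
\end{equation}

\emph{Step 2: Length and area.}
The function
\[
\Gamma(\omega)=\frac{\Imm\,(f_1-w)(\ii\omega)}{\Ree\,(f_1-w)(\ii\omega)}
\]
is rational in $\omega$, of degree at most $n+2N$. On one side of $\omega_k$ the difference $f-w$ is real, and on the other it is imaginary. By \eqref{eq:close}, for small $\eps$ the function $\log|\Gamma|$ is below $-\ell/9$ at one of the points $\omega_k\pm x$ and above $\ell/9$ at the other. This holds for a set of radii $x\le x_0$ with $\int dx/x\ge\ell/45$.

Let $\Omega=\{\omega\in\C:|\log|\Gamma||<\ell/9\}$. On each of these circles, the integral of $|\Gamma'/\Gamma|$ over the part in $\Omega$ is at least $2\ell/9$. Apply the Cauchy--Schwarz inequality, integrate over $x$, and sum over the corners:
\[
2\pi\cdot\frac{2\ell}9\,\deg\Gamma=\iint_\Omega\Bigl|\frac{\Gamma'}{\Gamma}\Bigr|^2\ge\frac n{14}\cdot\frac{(2\ell/9)^2}{2\pi}\cdot\frac{\ell}{45}.
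\]
Thus $n+2N$ is at least an absolute constant times $n\ell^2$. The theorem follows for small $\eps$.
\end{proof}

\section{Conclusion}\label{sec:concl}

When the numerator or the denominator is known exactly, any fixed fraction below one of an attainable margin is reached with controller order $O(n\log^2 2n)$, uniformly in the coefficients. For $n\ge2$, the worst-case order for the fraction $1-\eps$ is of exact size $n\log^2(1/\eps)$ as $\eps\to0$. When both polynomials are uncertain and $n\ge4$, no fixed order guarantees any positive fraction.

Three questions remain. We have not decided the two-sided problem below order four. We do not know whether the factor $\log^2 2n$ can be removed for fixed $\eps$. Our proof uses rectangular value sets, so it leaves open whether a uniform bound holds for one-sided ellipsoidal or general symmetric convex uncertainty.

\appendix
\section{Interpolation on the Imaginary Axis}\label{app}

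\begin{proof}[Proof of Lemma~\ref{lem:bdry}]
Let $T_0$ come from a stabilizing controller as in Lemma~\ref{lem:T}. The function $\hat b$ has at most $n$ zeros in $\HH\cup\bd$. At those in $\HH$, $T$ already agrees with $T_0$ with multiplicity. By Lemma~\ref{lem:T}, it suffices to obtain agreement at all of them, keeping admissibility and raising the degree by at most $3n$.

\emph{Step 1: Values.}
Let $\zeta\in\bd$ be a zero of $\hat b$ of multiplicity $k$. Put $z=s-\zeta$, or $z=1/s$ if $\zeta=\infty$. The open set $\Omega_\zeta=\{t:0\notin1+rt\hat\Delta(\zeta)\}$ contains $0$, $T(\zeta)$ and $T_0(\zeta)$. For nonzero $t\in\Omega_\zeta$, the point $1/t$ lies outside the compact convex set $r\hat\Delta(\zeta)$. So some half-plane $\{1/t+\nu z:\Ree z\ge0\}$ with $\nu\ne0$ misses that set. Put $m_t(z)=(1/t+\nu z)^{-1}$, and put $m_0=0$. Then $m_t$ maps $\HH\cup\bd$ onto a compact subset of $\Omega_\zeta$, with $m_t(0)=t$ and $m_t(\infty)=0$. Define
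\[
e_\zeta=m_{T(\zeta)}(\eta/z)-T(\zeta)+m_{T_0(\zeta)}(z/\eta^2).
\]
Then $T+e_\zeta$ equals $T_0$ at $\zeta$. As $\eta\downarrow0$, uniformly on $\bd$,
\[
T+e_\zeta=o(1)+\begin{cases}T,&|z|\ge\eta^{1/2},\\ m_{T(\zeta)}(\eta/z),&\eta^{3/2}\le|z|\le\eta^{1/2},\\ m_{T_0(\zeta)}(z/\eta^2),&|z|\le\eta^{3/2}.\end{cases}
\]
So $T+e_\zeta$ satisfies the admissibility condition with a margin independent of small $\eta$.

\emph{Step 2: Derivatives.}
Let $y=z/(1+z/\eta')$, so that $|y|\le\eta'$ on $\HH\cup\bd$. Choose $e'_\zeta=\sum_{j=1}^{k-1}\gamma_jy^j$ so that $T+e_\zeta+e'_\zeta-T_0$ vanishes to order $k$ at $\zeta$. Since $z=y/(1-y/\eta')$, we have $\gamma_j=O(\eta'^{\,1-j})$ for fixed $\eta$. Hence $e'_\zeta=O(\eta')$ uniformly.

\emph{Step 3: Assembly.}
Add $e_\zeta+e'_\zeta$ to $T$ for every boundary zero. Make conjugate choices at conjugate points and real choices at $0$ and $\infty$. This raises the degree by at most $2n$. Let $\eta\to0$, with $\eta'$ sufficiently small in terms of $\eta$. The terms attached to $\zeta$ tend to zero uniformly outside any fixed neighborhood of $\zeta$ on the Riemann sphere. So the sum is admissible with a fixed margin, and its remaining interpolation errors tend to zero. Remove them by Hermite interpolation with a small function $\hat g$, where $g$ is a real polynomial of degree at most $n$. This preserves admissibility and adds at most $n$ to the degree.
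\end{proof}

\end{document}
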